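\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\Sy}{{\mathcal S}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\LL}{{\mathbf L}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Gr}{{\rm Gr}}
\newcommand{\Sym}{{\rm Sym}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Almost everywhere matrix recovery without genericity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
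Let $1\le r<\min(p,q)$ and $d=r(p+q-r)$. It is known that $d+1$ generic linear measurements determine almost every $p\times q$ matrix of rank $r$. We replace genericity by one condition: no nonzero complex matrix of rank at most $r$ is measured as zero. For $r\ge2$, a real or complex system satisfying this condition recovers almost every matrix of rank $r$ over its field if and only if it contains more than $d$ linearly independent measurements. For $r=1$ the same holds with one exception, the systems that become symmetric after a change of basis. If $r\ge 2$ and such a system has exactly $d$ independent measurements, we show that its monodromy group is the full symmetric group. Any one further polynomial measurement that is not already determined then gives almost everywhere recovery. We also prove the recovery criterion for complex symmetric matrices of rank $r\geq 2$.
\end{abstract}
\maketitle

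\section{Introduction}

\subsection{Low-Rank Matrix Recovery}

In low-rank matrix recovery one observes a few linear functions of an unknown matrix of small rank and asks whether they determine it. Let $\F$ be $\R$ or $\C$, and write $\langle A,P\rangle=\Tr(A^TP)$. A system of measurements $\A=(A_j)_{j=1}^N\in(\F^{p\times q})^N$ defines the linear map
\[
   \LL_\A(P)=\bigl(\langle A_1,P\rangle,\dots,\langle A_N,P\rangle\bigr).
\]
Throughout the paper $1\le r<\min(p,q)$. The matrices in $\F^{p\times q}$ of rank at most $r$ form a variety $\M_r(\F)$ of dimension
\[
    d:=r(p+q-r).
\]
Following Rong, Wang and Xu \cite{RWX}, we say that $\A$ has the {\em almost everywhere $\M_r(\F)$-recovery property} if almost every $P\in\M_r(\F)$ is the only element of $\M_r(\F)$ with measurements $\LL_\A(P)$. They proved that $d+1$ generic measurements have this property, even when drawn from prescribed admissible varieties, and that fewer than $d$ measurements never do.

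A theorem on generic measurements does not say whether a particular system works. The structured systems that one designs or is handed may all lie in the exceptional set. This paper is about the question: {\em which systems $\A$ recover almost every matrix of rank $r$?}

\subsection{Detecting Measurements}

We answer the question for all systems that can distinguish a complex matrix of rank at most $r$ from zero.

\begin{defi}\label{def-detect}
A system $\A\in(\F^{p\times q})^N$ is {\em $r$-detecting} if $\LL_\A(P)\ne0$ for every nonzero $P\in\M_r(\C)$. Complex matrices $P$ are included even when $\F=\R$.
\end{defi}

By compactness, this says that $\|\LL_\A(P)\|\ge c\|P\|$ on $\M_r(\C)$ for some $c>0$. Equivalently, a multiple of $\LL_\A$ has the complex restricted isometry property of order $r$ with some constant less than $1$. For comparison, $\LL_\A$ is injective on all of $\M_r(\C)$ exactly when the corresponding condition holds for rank $2r$ (cf. \cite{RFP}). We write
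\[
    H:={\rm span}_\C\{A_1,\dots,A_N\},\qquad n:=\dim H,
\]
so that $n$ is the number of linearly independent measurements. Every $r$-detecting system has $n\ge d$. For each $N\ge d$ the $r$-detecting systems form a nonempty Zariski open set, and explicit examples with $N=d$ are known (Section \ref{sec-explicit}).

There is one evident source of ambiguity. We call $\A$ {\em symmetrizable} if $p=q$ and there is an invertible matrix $S$ such that every $S^TA_j$ is symmetric. In that case $\LL_\A(SP)=\LL_\A(SP^T)$ for all $P$, so almost everywhere recovery fails. The condition on $S$ is linear, so for a real system $S$ can be chosen real.

\subsection{Related Work}

Eldar, Needell and Plan \cite{ENP} showed that $d+1$ Gaussian measurements determine a fixed square matrix of rank $r$ with probability one. Versions for general varieties and constrained measurements were obtained in \cite{RWX,BGMV,GGU}. The sufficient conditions in these papers concern generic or random measurements. In phase retrieval, the real frames that recover almost every signal are characterized in \cite{FMNW}, and Xu \cite{Xu} recently proved by a mod $2$ degree argument that no frame of $2p-1$ vectors does so in $\C^p$.

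Geometrically, an $r$-detecting system is a linear projection of a determinantal variety from a center disjoint from it. The spaces $H$ that arise are the $r$-generic spaces of Eisenbud \cite{Eis}, who studied the rank loci inside $H$. It is classical that a general projection onto a hypersurface is birational, and that a general projection onto a projective space has full symmetric monodromy. Special centers can violate either statement, see \cite{CaCi,PS} and, for Grassmannians, \cite{HSZ}. To our knowledge the special centers have not previously been determined for determinantal varieties.

Our proofs start from a known idea: a general matrix and its competitors are annihilated by the same stress matrices. This comes from rigidity theory \cite{Con,GHT} and was brought to matrix completion in \cite{SC}. The fact that the kernel of a general stress has a linear image appears in \cite{GHT} and, in the language of contact loci, in \cite{ChCi}. Our new ingredient is Theorem \ref{theo-tight}, which bounds the dimension of a family of such kernels.

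\subsection{Our Contribution}

Our main result says that for a detecting system it is enough to count independent measurements.

\begin{theo}\label{theo-main}
Let $\F=\R$ or $\C$, let $1\le r<\min(p,q)$, and let $\A\in(\F^{p\times q})^N$ be $r$-detecting.
\begin{itemize}
\item[\rm (A)] If $r\ge2$, then $\A$ has the almost everywhere $\M_r(\F)$-recovery property if and only if $n>d$.
\item[\rm (B)] If $r=1$, then $\A$ has this property if and only if $n>d$ and $\A$ is not symmetrizable.
\end{itemize}
\end{theo}

The hypothesis cannot be lowered from $r$ to $r-1$. There are $(r-1)$-detecting systems with $n-d$ arbitrarily large that recover no matrix of rank $r$ at all (Proposition \ref{prop-sharp}).

If $\A$ is $r$-detecting and $n=d$, then a general measurement vector is attained by exactly
\begin{equation}\label{eq-degree}
   \delta_r:=\deg\M_r(\C)=\prod_{i=0}^{p-r-1}\frac{(q+i)!\,i!}{(r+i)!\,(q-r+i)!}
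\end{equation}
complex matrices of rank $r$ \cite[Example 19.10]{Harris}. Moving the measurement vector along loops permutes these solutions, and the permutations so obtained form the {\em monodromy group}. For $r\ge2$ this group does not depend on how the system was designed.

\begin{theo}\label{theo-monodromy}
Let $2\le r<\min(p,q)$, and let $\A$ be $r$-detecting with $n=d$.
\begin{itemize}
\item[\rm (A)] The monodromy group of $\LL_\A$ on $\M_r(\C)$ is the full symmetric group on $\delta_r$ letters.
\item[\rm (B)] Let $g$ be any polynomial on $\C^{p\times q}$. Either $g$ agrees on $\M_r(\C)$ with a polynomial in $\LL_\A(P)$, or the pair $(\LL_\A(P),g(P))$ determines $P$ within $\M_r(\C)$, both for almost every $P\in\M_r(\C)$ and for almost every $P\in\M_r(\R)$.
\end{itemize}
\end{theo}

For example, such a system together with the Frobenius norm determines almost every real matrix of rank $r$ (Corollary \ref{coro-norm}). Also, when $\delta_r\ge5$, no such system can be inverted by radicals.

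The method applies as well to the variety $\Sy_r(\F)$ of symmetric $p\times p$ matrices of rank at most $r$.

\begin{theo}\label{theo-sym}
Let $2\le r<p$. Let $A_1,\dots,A_N$ be symmetric, and assume that $\LL_\A(P)\neq0$ for every nonzero $P\in\Sy_r(\C)$. Then $\A$ has the almost everywhere $\Sy_r(\C)$-recovery property if and only if $n>pr-\binom r2$. In that case it also has the almost everywhere $\Sy_r(\R)$-recovery property.
\end{theo}

Section 2 collects standard facts and proves the dimension bound, Theorem \ref{theo-tight}. Section 3 proves Theorems \ref{theo-main} and \ref{theo-monodromy}. Section 4 treats symmetric and Hermitian matrices, gives explicit applications, and examines the detection hypothesis.

\section{Tools from Algebraic Geometry}

From now on $\M=\M_r(\C)$ and $\LL=\LL_\A$. In Sections 2 and 3 the system $\A$ is always $r$-detecting. Dimensions are complex dimensions, and the dimension of a cone is its affine dimension.

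\subsection{Standard facts}
We use the following results, see \cite{Harris,Mum}.
\begin{itemize}
\item[(G1)] Let $Z$ be a closed cone and $L$ a linear map with $Z\cap\ker L=\{0\}$. Then $L|_Z$ is a finite morphism, so $L(Z)$ is closed and has dimension $\dim Z$. If $Z$ is irreducible and $L(Z)$ is a linear space, then $Z\to L(Z)$ has degree $\deg Z$.
\item[(G2)] Let $Z$ be irreducible. Each component of the zero set of $m$ regular functions on $Z$ has dimension at least $\dim Z-m$. Each component of a fiber of a morphism $Z\to Z'$ has dimension at least $\dim Z-\dim Z'$.
\item[(G3)] A finite surjective morphism $Z\to Z'$ of irreducible varieties is, over a dense Zariski open subset of $Z'$, an unramified covering of smooth varieties. The number of sheets is the degree $[\C(Z):\C(Z')]$.
\item[(G4)] (Zariski's main theorem.) A birational morphism from an irreducible variety to a smooth variety is a local isomorphism at each point that is isolated in its fiber.
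\end{itemize}

For subspaces $K_1\subseteq\C^p$ and $K_2\subseteq\C^q$, let $K_1\otimes K_2$ be the space of matrices with column space in $K_1$ and row space in $K_2$. The variety $\M$ is irreducible, and the set $\M^\circ$ of matrices of rank exactly $r$ is smooth. If $P\in\M^\circ$ has column space $U_1$ and row space $U_2$, the tangent space at $P$ is
\begin{equation}\label{eq-tangent}
   T_P=U_1\otimes\C^q+\C^p\otimes U_2=(\ker P^T\otimes\ker P)^\perp .
\end{equation}
The same formula holds for the manifold of matrices of any other fixed rank.

By (G1), $\LL|_\M$ is finite. The next lemma reduces recovery to computing its degree.

\begin{lem}\label{lem-degree}
Let $f:\M\to\C^N$ be a finite morphism of degree $\delta$ onto its image. If $\delta>1$, then $f^{-1}(f(P))\neq\{P\}$ for almost every $P\in\M$. If $\delta=1$, then $f^{-1}(f(P))=\{P\}$ for almost every $P\in\M$, for almost every real $P\in \M$, and, when $p=q$, for almost every Hermitian $P\in\M$.
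\end{lem}
\begin{proof}
By (G3), the fiber through $P$ has exactly $\delta$ points for all $P$ outside a proper subvariety, which is a null set. The real and the Hermitian matrices in $\M^\circ$ are the fixed sets of antiholomorphic involutions of a connected complex manifold. In suitable local coordinates they are therefore $\R^d\subset\C^d$, and a proper subvariety meets them in a null set.
\end{proof}

\subsection{Families of tight blocks}

A {\em block} of size $(k_1,k_2)$ is a space $K=K_1\otimes K_2$ with $\dim K_i=k_i\ge r$. We regard it as a point of $\Gr(k_1,p)\times\Gr(k_2,q)$. The variety $\M\cap K$ is irreducible of dimension $r(k_1+k_2-r)$, so (G1) gives
\begin{equation}\label{eq-lower}
     \dim\LL(K)\ge r(k_1+k_2-r).
\end{equation}

\begin{defi}
A block $K$ is {\em tight} if equality holds in \eqref{eq-lower}, or equivalently if $\LL(\M\cap K)=\LL(K)$. A {\em family} of blocks is an irreducible locally closed subset of $\Gr(k_1,p)\times\Gr(k_2,q)$. The {\em core} of a family $C$ is
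\[
    K^0=\bigcap_{K\in C}K=K_1^0\otimes K_2^0,\qquad K_i^0=\bigcap_{K\in C}K_i.
\]
\end{defi}

The tight blocks of a given size form a closed set, by \eqref{eq-lower} and the semicontinuity of rank.

\begin{lem}\label{lem-core}
Let $C$ be a family of tight blocks with core $K^0$, and let $K\in C$. If $Q\in\M\cap K$ and $\LL(Q)\in\LL(K^0)$, then $Q\in K^0$.
\end{lem}
\begin{proof}
Put $m=r(k_1+k_2-r)$ and $z=\LL(Q)$. Then $z\in\LL(K')$ for every $K'\in C$. Choose a linear map $\lambda:\C^N\to\C^m$ that is injective on $\LL(K)$. All the spaces $\LL(K')$ have dimension $m$, so $\lambda$ is injective on $\LL(K')$ for $K'$ in a Zariski open neighborhood $C'\subseteq C$ of $K$.

The variety $\{(K',Q'):K'\in C',\ Q'\in\M\cap K'\}$ is irreducible of dimension $\dim C+m$. On it, the condition $\LL(Q')=z$ is equivalent to the $m$ equations $\lambda\LL(Q')=\lambda z$. By (G2), the solution set has a component through $(K,Q)$ of dimension at least $\dim C$. Only finitely many $Q'\in\M$ satisfy $\LL(Q')=z$, so $Q'=Q$ on this component. Thus $Q\in K'$ for a dense set of $K'\in C$, and hence for all $K'\in C$.
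\end{proof}

\begin{lem}\label{lem-thin}
Let $C$ be a family of tight blocks whose core satisfies $\dim K_1^0\ge r$ and $\dim K_2^0\ge r$, and let $K\in C$. If $K_1^0\ne K_1$, then $\dim K_2^0=r$. If $K_2^0\ne K_2$, then $\dim K_1^0=r$.
\end{lem}
\begin{proof}
Write $K_i=K_i^0\oplus K_i'$, and put $h_i=\dim K_i^0$, $s_i=\dim K_i'$ and $s=s_1+s_2$. Every element of $\LL(K^0)$ is the image of some $Q\in\M\cap K$, and $Q\in K^0$ by Lemma \ref{lem-core}. So $K^0$ is tight, and $\LL(K)/\LL(K^0)$ has dimension $rs$.

The closed cone
\[
    Z=\M\cap(K_1'\otimes K_2+K_1\otimes K_2')
\]
meets $K^0$ only in $0$. By Lemma \ref{lem-core}, the linear map $K\to\LL(K)/\LL(K^0)$ kills no nonzero element of $Z$. Hence $\dim Z\le rs$ by (G1).

We now bound $\dim Z$ from below. Let $\rho=\min(r,s)$ and choose integers $0\le r_i\le s_i$ with $r_1+r_2=\rho$. For all subspaces $U_i\subseteq K_i'$ of dimension $r_i$, the cone $Z$ contains the linear space $U_1\otimes K_2+K_1\otimes U_2$, which has dimension $r_1k_2+r_2k_1-r_1r_2$. A general element of this space determines $U_1$, as the column space of its component in $K_1'\otimes K_2^0$, because $h_2\ge r_1$. It determines $U_2$ in the same way. Therefore
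\begin{align*}
 \dim Z&\ge r_1(s_1-r_1)+r_2(s_2-r_2)+r_1k_2+r_2k_1-r_1r_2\\
       &=\rho(s+r-\rho)+r_1(h_2-r)+r_2(h_1-r)+r_1r_2 .
\end{align*}
Since $\rho(s+r-\rho)=rs$, the last three terms, which are nonnegative, must vanish. If $s_1>0$ we may take $r_1=\min(r,s_1)>0$, and we get $h_2=r$. The second assertion is symmetric.
\end{proof}

The point of the following bound is that it does not grow with $r$.

\begin{theo}\label{theo-tight}
Let $\A$ be $r$-detecting, and let $B$ be a family of tight blocks of size $(k_1,k_2)$ with $k_1,k_2>r$. Then
\[
    \dim B\le(p-k_1)+(q-k_2).
\]
\end{theo}
\begin{proof}
Fix $K\in B$. The matrices in $K$ of rank at most $r+1$ form a cone of dimension greater than $\dim\LL(K)$. By (G1), it contains a matrix $E\neq0$ with $\LL(E)=0$. Since $\A$ is $r$-detecting, $\rank(E)=r+1$. Write $E=xy^T-Q$ with nonzero $x\in K_1$, $y\in K_2$ and with $Q\in\M\cap K$.

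Consider the irreducible variety
\begin{equation}\label{eq-incidence}
    I_B=\{(K',[x'],[y']):K'\in B,\ [x']\in\PP(K_1'),\ [y']\in\PP(K_2')\},
\end{equation}
of dimension $\dim B+k_1+k_2-2$, and its projection to $\PP^{p-1}\times\PP^{q-1}$. Suppose that the bound fails. By (G2), the fiber over $([x],[y])$ has a component of positive dimension through $K$. This component is a family $C$ of tight blocks whose core satisfies $xy^T\in K^0\ne K$.

Since $\LL(Q)=\LL(xy^T)$, Lemma \ref{lem-core} gives $Q\in K^0$. Hence $E\in K^0$, and both $K_1^0$ and $K_2^0$ have dimension at least $r+1$. Lemma \ref{lem-thin} now forces $K^0=K$, a contradiction.
\end{proof}

\section{Recovery from Detecting Measurements: General Results}

\subsection{Stresses}

For a matrix $\Omega$ put $K(\Omega)=\ker\Omega^T\otimes\ker\Omega$. A {\em stress} at $P\in\M^\circ$ is an element $\Omega\in H$ with $\langle\Omega,T_P\rangle=0$. By \eqref{eq-tangent},
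\begin{equation}\label{eq-stress}
    \Omega\in H\text{ is a stress at }P\iff P\in K(\Omega).
\end{equation}
In particular, the rank $a$ of a nonzero stress satisfies $1\le a\le\min(p,q)-r$. For $a$ in this range, let $D$ be an irreducible component of $\{\Omega\in H:\rank(\Omega)=a\}$. Set
\[
   \Sigma_D=\{(P,\Omega):\Omega\in D,\ P\in\M^\circ\cap K(\Omega)\},
\]
and let $B_D$ be the closure of $\{K(\Omega):\Omega\in D\}$. This is a family of blocks of size $(p-a,q-a)$, and each of them meets $\M$ in dimension $d-2ra$. The variety $\Sigma_D$ is a locally trivial bundle over $D$. It is irreducible of dimension $\dim D+d-2ra$.

\begin{lem}\label{lem-stress}
Suppose that $\dim\Sigma_D\ge n$. Then $\dim\Sigma_D=n$ and all blocks in $B_D$ are tight. If moreover $a<\min(p,q)-r$, then the dimension $m$ of the image of $\Sigma_D$ in $\M$ satisfies
\begin{equation}\label{eq-key}
     m\le\dim B_D+d-2ra\le d-2(r-1)a .
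\end{equation}
\end{lem}
\begin{proof}
Let $\Omega\in D$. By \eqref{eq-tangent} in rank $a$, the Zariski tangent space of $D$ at $\Omega$ lies in $H\cap K(\Omega)^\perp$, which has dimension $n-\dim\LL(K(\Omega))$. Together with \eqref{eq-lower} this gives
\[
   n\le\dim\Sigma_D\le n-\dim\LL(K(\Omega))+(d-2ra)\le n.
\]
So $\dim\Sigma_D=n$ and $K(\Omega)$ is tight. Tightness passes to the closure $B_D$. The first inequality in \eqref{eq-key} holds because the image lies in $\bigcup_{K\in B_D}(\M\cap K)$. The second is Theorem \ref{theo-tight}, which gives $\dim B_D\le2a$.
\end{proof}

\subsection{More than $d$ independent measurements}

\begin{theo}\label{theo-birational}
Let $\A$ be $r$-detecting with $n>d$, and let $\delta$ be the degree of $\M\to\LL(\M)$. If $\delta>1$, then $r=1$, $\delta=2$ and $\A$ is symmetrizable.
\end{theo}
\begin{proof}
{\em Step 1: $r=1$.} Let $Y=\LL(\M)$. By (G3) there is a smooth dense open set $Y'\subseteq Y$ whose preimage $\M'$ lies in $\M^\circ$ and is an unramified covering of $Y'$. For $P\in\M'$ the space $\LL(T_P)$ is the tangent space of $Y$ at $\LL(P)$. The stresses therefore form a vector bundle of rank $n-d>0$ over $\M'$, and its total space is irreducible of dimension $n$. A dense open subset of this total space lies in one of the finitely many $\Sigma_D$. By Lemma \ref{lem-stress}, this $\Sigma_D$ has dimension $n$. So it is birational to the bundle, and it dominates $\M$.

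Let $(P,\Omega)\in\Sigma_D$ be general, and let $Q\in\M$ satisfy $\LL(Q)=\LL(P)$. Then $\LL(T_Q)=\LL(T_P)$. The functional $\langle\Omega,\cdot\rangle$ factors through $\LL$, so $\Omega$ is also a stress at $Q$. By \eqref{eq-stress},
\begin{equation}\label{eq-fiber}
     \M\cap\LL^{-1}(\LL(P))\subseteq K(\Omega).
\end{equation}
As $\delta>1$, we can take $Q\ne P$. Then $P-Q\in K(\Omega)\cap\ker\LL$ has rank greater than $r$, so $a<\min(p,q)-r$. Now \eqref{eq-key} with $m=d$ gives
\[
    r=1,\qquad \dim B_D=2a .
\]

{\em Step 2: a birational incidence variety.} Put $B=B_D$, $k_1=p-a\ge2$, $k_2=q-a\ge 2$ and $X=\PP^{p-1}\times\PP^{q-1}$. Let $\pi:I_B\to X$ be the projection from \eqref{eq-incidence}. Then $\dim I_B=\dim X$. The map
\[
    \Sigma_D\to I_B,\qquad (xy^T,\Omega)\mapsto(K(\Omega),[x],[y]),
\]
and the map $\pi$ are both dominant, so $\C(X)\subseteq\C(I_B)\subseteq\C(\Sigma_D)$. The first extension is algebraic. By Step 1, $\C(\Sigma_D)$ is purely transcendental over $\C(\M)$, hence over $\C(X)$. Therefore $\C(I_B)=\C(X)$, that is, $\pi$ is birational.

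Fix a general $K\in B$, which is a smooth point of $B$, and put $X_K=\PP(K_1)\times\PP(K_2)$. Since $K$ is tight, $\LL$ induces a finite surjective morphism
\[
    \phi:X_K\to\PP(\LL(K))\cong\PP^{k_1+k_2-2},\qquad \phi^*\OO(1)=\OO(1,1).
\]
By \eqref{eq-fiber} its degree is $\delta$. Thus
\begin{equation}\label{eq-delta}
     \delta=\binom{k_1+k_2-2}{k_1-1}\ge k_1+k_2-2 .
\end{equation}

{\em Step 3: $\phi$ is totally ramified along a divisor.} The normal bundle of $X_K$ in $I_B$ is trivial of rank $2a$, while its normal bundle in $X$ is $\OO(1,0)^{\oplus a}\oplus\OO(0,1)^{\oplus a}$. The Jacobian determinant of $\pi$ along $X_K$ is therefore a section of $\OO(a,a)$. Since $a\geq1$, it vanishes on some irreducible divisor $G\subset X_K$.

Let $([x],[y])\in G$. By (G4), the point $(K,[x],[y])$ is not isolated in its fiber under $\pi$. Hence $K$ lies in a family $C\subseteq B$ of positive dimension, with core satisfying $xy^T\in K^0\ne K$. Suppose for instance that $K_1^0\ne K_1$. Lemma \ref{lem-thin} gives $\dim K_2^0=1<k_2$, and a second application gives $\dim K_1^0=1$. The other case is symmetric, so $K^0=\C\,xy^T$. By Lemma \ref{lem-core}, $([x],[y])$ is the only point in its fiber under $\phi$.

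Thus $\phi^{-1}(\phi(G))=G$, and $G\to\phi(G)$ is bijective. It follows that $\phi^*(\phi(G))=\delta G$ as divisors. In particular, $G$ has bidegree $(b,b)$ for some integer $b\ge1$. The ramification divisor of $\phi$ contains $(\delta-1)G$, and by the Hurwitz formula its bidegree is
\[
    (-k_1,-k_2)+(k_1+k_2-1)(1,1)=(k_2-1,k_1-1).
\]
Hence $\delta\le\min(k_1,k_2)$. Comparing with \eqref{eq-delta}, we get $k_1=k_2=2$. So $p=q$ and $\delta=2$.

{\em Step 4: the involution.} The finite map $X\to\PP(Y)$ has degree two, and $X$ is the normalization of $\PP(Y)$ in $\C(X)$. The nontrivial automorphism of this quadratic field extension therefore gives a regular involution $\tau\ne{\rm id}$ of $X$ over $\PP(Y)$. An automorphism of $\PP^{p-1}\times\PP^{p-1}$ acts linearly on the two factors, possibly exchanging them.

Suppose that $\tau([x],[y])=([S_1x],[S_2y])$. Then $\LL(S_1x(S_2y)^T)=c\,\LL(xy^T)$, where $c$ is a regular function on $X$ and hence a constant. Taking eigenvectors for $x$ and $y$, and using $\LL(xy^T)\neq0$, we find $\mu_1\mu_2=c$ for all eigenvalues $\mu_i$ of $S_i$. So each $S_i$ has a single eigenvalue. Each is also diagonalizable, because its square is a nonzero scalar. Hence $\tau={\rm id}$, a contradiction.

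It follows that $\tau([x],[y])=([Sy],[S^{-1}x])$ for an invertible $S$. Writing $x=Sz$, we obtain $\LL(Syz^T)=c\,\LL(Szy^T)$ with $c$ constant, and $z=y$ shows that $c=1$. This says that $y^TS^TA_jz=z^TS^TA_jy$ for all $y$, $z$ and $j$. So $\A$ is symmetrizable.
\end{proof}

\subsection{Exactly $d$ independent measurements}

\begin{proof}[Proof of Theorem \ref{theo-monodromy}]
We may assume that $N=d$ and, after transposing, that $p\le q$. By (G1), the map $f=\LL|_\M:\M\to\C^d$ is finite and surjective of degree $\delta_r>1$. Let $R\subset\M^\circ$ be the set of critical points of $f|_{\M^\circ}$. It is empty or of pure dimension $d-1$, and it consists of the points that carry a nonzero stress. Let $\Delta$ be the closure of $f(R)$.

{\em Step 1: the points with a nonzero stress of rank less than $p-r$ form a set of dimension at most $d-2$.} Otherwise some $\Sigma_D$ with $a<p-r$ has an image of dimension at least $d-1$ in $\M$. Since $D$ is invariant under scaling, $\dim\Sigma_D\ge d=n$. Then \eqref{eq-key} gives $d-1\le d-2(r-1)a$, which is false for $r\ge2$.

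{\em Step 2: a general point of each component of $\Delta$ has only one critical point above it.} The set $\M\setminus\M^\circ$ has codimension $p+q-2r+1\ge3$. By Step 1 and (G3), there is a closed subvariety $T\subset\C^d$ of codimension at least two with the following properties. It contains $f(\M\setminus\M^\circ)$ and the image of the set in Step 1. Away from $T$, the reduced hypersurfaces $\Delta$ and $f^{-1}(\Delta)$ are smooth, and the map between them is a local isomorphism.

Let $z\in\Delta\setminus T$, and let $P\in R$ lie over $z$. Choose local analytic coordinates $z_1,\dots,z_d$ at $z$ with $\Delta=\{z_1=0\}$. Then there are local coordinates at $P$ in which
\begin{equation}\label{eq-normal}
     f(u_1,\dots,u_d)=(u_1^e,u_2,\dots,u_d),\qquad e\ge2.
\end{equation}
So $\LL(T_P)$ is the tangent hyperplane of $\Delta$ at $z$. An equation of this hyperplane gives a nonzero $\Omega\in H$ that is a stress at every critical point over $z$. By the choice of $T$, $\dim\ker\Omega^T=r$. All these critical points lie in $\ker\Omega^T\otimes\C^q$. This is a linear space of matrices of rank at most $r$, so $\LL$ is injective on it. Hence $P$ is the only critical point over $z$.

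{\em Step 3: $e=2$.} Let $\Sigma\subset\M^\circ\times H$ be the zero scheme of the section $(P,\Omega)\mapsto\langle\Omega,\cdot\rangle|_{T_P}$ of the cotangent bundle of $\M^\circ$. Let $\Sigma^\circ$ be its open subscheme where $\rank(\Omega)=p-r$. We claim that $\Sigma^\circ$ is smooth. In terms of the column space $U_1$ and the row space $U_2$ of $P$, the equations of $\Sigma$ are
\[
    \Omega^TU_1=0,\qquad \Omega U_2=0.
\]
For each $U_1$ the map $H\to(U_1\otimes\C^q)^*$ is onto, because $\LL$ is injective on $U_1\otimes\C^q$. So the first equation defines a vector bundle over $\Gr(r,p)$, as in \cite{Eis}. On this bundle $\Omega$ is a map from $\C^q$ to $U_1^\perp$, and the condition $\rank(\Omega)=p-r$ says that the map is onto. Where it holds, $\ker\Omega$ is a vector bundle, and the second equation defines the Grassmann bundle of $r$-planes $U_2\subseteq\ker\Omega$. Finally $P$ ranges over an open subset of the vector bundle $U_1\otimes U_2$. This proves the claim.

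Now work near the point $(P,\Omega)\in\Sigma^\circ$ of Step 2. An element of $H$ is a linear form on $\C^d$, and we write its differential at $f(u)$ as $\sum c_i\,dz_i$. Then $(u,c)$ are local coordinates on $\M^\circ\times H$, and $c_1\neq0$ at our point. By \eqref{eq-normal}, the ideal of $\Sigma$ is $(u_1^{e-1},c_2,\dots,c_d)$. Smoothness forces $e=2$.

{\em Step 4: proof of {\rm (A)}.} Over $\C^d\setminus(\Delta\cup T)$ the map $f$ is a connected covering, so the monodromy group is transitive. Since $\C^d\setminus T$ is simply connected, the group is generated by the monodromies of loops that circle a point of $\Delta\setminus T$ once. In particular $R\ne\emptyset$, as $\delta_r>1$. By Steps 2 and 3, each such loop acts as a transposition. A transitive group generated by transpositions is the full symmetric group.

{\em Step 5: proof of {\rm (B)}.} The monodromy group is the Galois group of the normal closure of $\C(\M)$ over the field $\C(f)$ generated by the $d$ measurements \cite{HarGal}. A point stabilizer is a maximal subgroup of the symmetric group, so there is no field strictly between $\C(f)$ and $\C(\M)$. If $g|_\M\notin\C(f)$, then the finite morphism $(f,g)$ has degree one onto its image, and Lemma \ref{lem-degree} applies. If $g|_\M\in\C(f)$, then $g|_\M$ lies in the polynomial ring $\C[f]$, because it is integral over that ring.
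\end{proof}

\subsection{The recovery criterion}

\begin{proof}[Proof of Theorem \ref{theo-main}]
Sufficiency, over both fields, follows from Theorem \ref{theo-birational} and Lemma \ref{lem-degree}. We saw in the introduction that symmetrizable systems fail. Since $n\ge d$, it remains to show that recovery fails when $n=d$, and we may take $N=d$. Over $\C$ this is Lemma \ref{lem-degree} with $\delta=\delta_r>1$. Let $\F=\R$.

Suppose that $r\ge2$, and keep the notation of the preceding proof. The variety $\Sigma^\circ$ is built from $\Gr(r,p)$ by taking vector bundles, Grassmann bundles and open subsets, all defined over $\R$. Its real points are therefore Zariski dense. The open subset of $\Sigma^\circ$ where $f(P)\notin T$ is nonempty, by Steps 2 and 4. So there is a real $P\in R$ at which \eqref{eq-normal} holds with $e=2$. At $P$ the kernel of $df$ is a line, and the Jacobian determinant has nonzero derivative along this line. The same then holds for the real map, which consequently has a fold at $P$: it has the form $(u_1^2,u_2,\dots,u_d)$ in real local coordinates. Hence recovery fails on a nonempty open subset of $\M_r(\R)$.

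Suppose that $r=1$ and that almost everywhere recovery holds. The induced smooth map
\[
    \psi:\R\PP^{p-1}\times\R\PP^{q-1}\to\R\PP^{p+q-2}
\]
has finite fibers, so its regular points are dense. No regular value has two preimages, since otherwise recovery would fail on an open set. Given a point $u$, take an arbitrarily small open ball $O$ around $u$ whose closure contains no other point of its fiber. Take an open ball $O'$ around $\psi(u)$ that is disjoint from $\psi(\partial O)$. The map $O\cap\psi^{-1}(O')\to O'$ is proper. Its image contains an open set, hence a regular value, and this value has exactly one preimage. So the map has mod $2$ degree one, and it is onto. Thus $\psi$ is an open map.

If an open map identifies two points, then it is noninjective at every point of some open set. So $\psi$ is injective. Its image is open and compact, so $\psi$ is a homeomorphism. This is impossible, because the first homology with $\mathbb Z/2$ coefficients has dimension two for the source and one for the target.
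\end{proof}

\begin{remark}
A generic system with $N=d$ is $r$-detecting. Theorem \ref{theo-main} therefore contains part (b) of the conjecture in \cite{RWX}, which says that the successful systems of length $d$ are not dense. Part (a), the existence of such a system, follows by observing $r$ rows and $r$ columns, see \cite[Section 3.1]{GGU}. That system is not $r$-detecting.
\end{remark}

\section{Cases of Recovery from Detecting Measurements}

\subsection{Symmetric and Hermitian matrices}

\begin{proof}[Proof of Theorem \ref{theo-sym}]
We work in the space of complex symmetric matrices. The variety $\Sy=\Sy_r(\C)$ is irreducible of dimension $d'=pr-\binom r2$, and $\LL|_\Sy$ is finite, so $n\ge d'$. The complex and real statements of Lemma \ref{lem-degree} hold for $\Sy$ with the same proof. If $n=d'$, then $\LL|_\Sy$ has degree $\deg\Sy>1$, and recovery fails. We show that the degree is one when $n>d'$.

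For a subspace $V\subseteq\C^p$ of dimension $k\ge r$, let the block $\Sym(V)$ consist of the symmetric matrices with column space in $V$. By (G1), $\dim\LL(\Sym(V))\ge kr-\binom r2$, and we call the block tight if equality holds. The core of a family is $\Sym(V^0)$, where $V^0$ is the intersection of the spaces $V$. Lemma \ref{lem-core} and its proof hold with $\Sy$ in place of $\M$ and with $m=kr-\binom r2$.

The substitute for Lemma \ref{lem-thin} is the following claim: {\em if a family of tight blocks has $h=\dim V^0>r$, then $V^0=V$.} Suppose that $s=k-h>0$. Extend a basis of $V^0$ to a basis of $V$, and let $Z$ be the cone of matrices in $\Sy\cap\Sym(V)$ of the form
\[
   \begin{pmatrix}0&E\\E^T&F\end{pmatrix},\qquad E\in\C^{h\times s},\quad F=F^T\in\C^{s\times s}.
\]
As in Lemma \ref{lem-thin}, the core is tight and $\dim Z\le rs$. Put $j=\min(s,\lfloor r/2\rfloor)\ge1$. The matrices $E$ of rank $j$ form a variety of dimension $j(h+s-j)$. For such an $E$, the rank of the displayed matrix is $2j$ plus the rank of the quadratic form $F$ on $\ker E$.

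If $j=s$, every $F$ is allowed, and $\dim Z\ge sh>rs$. If $j<s$, put $t=r-j$, so that $t\le j+1\le s$. The requirement that $F$ have rank at most $r-2j$ on $\ker E$ has codimension $\binom{s-t+1}2$. Hence
\begin{align*}
  \dim Z&\ge j(h+s-j)+\binom{s+1}2-\binom{s-t+1}2\\
        &=rs+j(h-j)-\binom t2>rs,
\end{align*}
because $h-j\ge t+1$ and $j\ge\max(1,t-1)$. Both cases are impossible, which proves the claim.

Next, a family $B$ of tight blocks with $k>r$ has $\dim B\le p-k$. Indeed, a block in $B$ contains an element $xx^T-Q$ of $\ker\LL$ of rank $r+1$, with $x\in V$ and $Q\in\Sy\cap\Sym(V)$. If $\dim B>p-k$, then by (G2) this block lies in a subfamily of positive dimension with $x\in V^0$. Lemma \ref{lem-core} puts $Q$ in the core. So $\dim V^0>r$, contrary to the claim.

Finally let $n>d'$, and suppose that $\LL|_\Sy$ has degree greater than one. A matrix $\Omega\in H$ annihilates the tangent space of $\Sy$ at a point $P$ of rank $r$ exactly when $P\in K(\Omega):=\Sym(\ker\Omega)$. If $\rank(\Omega)=a$, then $\dim(\Sy\cap K(\Omega))=d'-ra$, and $K(\Omega)^\perp$ is the tangent space at $\Omega$ to the symmetric matrices of rank $a$. The computation in Lemma \ref{lem-stress} therefore shows that the component $D$ containing the general stresses gives a family $B_D$ of tight blocks. These blocks cover a dense subset of $\Sy$, so $\dim B_D\ge ra$. As in \eqref{eq-fiber}, a general one contains a whole fiber of $\LL|_\Sy$, so $p-a>r$. The preceding paragraph gives $\dim B_D\le a$. This contradicts $r\ge2$ and $a\ge1$.
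\end{proof}

The restriction $r\ge2$ is needed here. For $p=3$ and $r=1$, the four entries $P_{11},P_{22},P_{33},P_{23}$ detect every nonzero $P=xx^T$, but they do not change when $x_1$ changes sign.

For Hermitian matrices, Theorem \ref{theo-birational} and Lemma \ref{lem-degree} give the following.

\begin{coro}
Let $p=q$, and let $\A$ be $r$-detecting with $n>2pr-r^2$. If $r=1$, assume also that $\A$ is not symmetrizable. Then almost every Hermitian matrix of rank $r$ is the only element of $\M_r(\C)$ with its measurements.
\end{coro}

\subsection{Explicit measurements}\label{sec-explicit}

\begin{coro}\label{coro-norm}
Let $r\ge2$, and let $\A$ be $r$-detecting with $n=d$. Then almost every $P\in\M_r(\R)$ is determined in $\M_r(\R)$ by $\LL_\A(P)$ and its Frobenius norm.
\end{coro}
\begin{proof}
Apply Theorem \ref{theo-monodromy}(B) to $g(P)=\Tr(P^TP)$. If $g=h\circ\LL$ on the cone $\M$, then we may take $h$ to be a quadratic form. Since $r\ge2$, the cone $\M$ contains all matrices with at most two nonzero entries, so no nonzero quadratic form vanishes on it. Hence $g=h\circ\LL$ on all of $\C^{p\times q}$. But $g$ is nondegenerate and $\ker\LL\ne0$.
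\end{proof}

The following detecting system goes back to the array codes of Roth \cite{Roth}. Let $\ell_k$ be the number of entries on the antidiagonal $i+j=k$, and measure
\begin{equation}\label{eq-roth}
    \sum_{i+j=k}i^{\,m}P_{ij},\qquad 2\le k\le p+q,\quad 0\le m<\min(r,\ell_k).
\end{equation}
These are $d$ measurements. If $P\ne0$ is in their kernel, then by the Vandermonde determinant its first nonzero antidiagonal has at least $r+1$ nonzero entries. The rows and columns of these entries form a nonsingular anti-triangular submatrix, so $\rank(P)>r$.

\begin{coro}
Let $r\ge2$. The measurements \eqref{eq-roth}, together with any single entry $P_{ij}$ with $\ell_{i+j}>r$, have the almost everywhere $\M_r(\F)$-recovery property for $\F=\R$ and $\F=\C$.
\end{coro}
\begin{proof}
A nonzero polynomial of degree less than $r$ cannot vanish at $\ell_{i+j}-1\ge r$ points. So the extra entry is not a linear combination of \eqref{eq-roth}, and Theorem \ref{theo-main}(A) applies.
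\end{proof}

In blind deconvolution of finitely supported signals the detection hypothesis holds automatically, and we obtain a criterion for arbitrary subspace constraints.

\begin{coro}
Let $E,F\subset\C[t_1,\dots,t_m]$ be linear subspaces of dimensions $p,q\ge2$. The following are equivalent.
\begin{itemize}
\item[\rm (i)] Almost every $(x,y)\in E\times F$ is determined in $E\times F$ by the product $xy$, up to the scaling $(cx,c^{-1}y)$.
\item[\rm (ii)] The products $xy$ span a space of dimension at least $p+q$, and there is no rational function $w$ with $E=wF$.
\end{itemize}
\end{coro}
\begin{proof}
Multiplication is a linear map on $E\otimes F$. It is $1$-detecting because the polynomial ring has no zero divisors. It is symmetrizable exactly when some isomorphism $S:F\to E$ satisfies $S(y)z=S(z)y$ for all $y,z\in F$, that is, when $S$ is multiplication by a rational function. Now apply Theorem \ref{theo-main}(B).
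\end{proof}

\subsection{The detection hypothesis}

\begin{prop}\label{prop-sharp}
Let $r\ge2$, $p=r+1$ and $q>3r$. There is an $(r-1)$-detecting system with $n=d+q-3r$ for which no element of $\M_r(\C)$ is determined by its measurements.
\end{prop}
\begin{proof}
Among the matrices supported on the first $2r-1$ columns, those of rank at most $r-1$ form a cone of codimension $2r$. So there is a linear space $W$ of dimension $2r$, supported on these columns, that meets this cone only in $0$. Choose $\A$ with $\ker\LL_\A=W$. It is $(r-1)$-detecting, and $n=pq-2r=d+q-3r$.

Given $P\in\M_r(\C)$, choose $u\ne0$ with $u^TP=0$. The equation $u^TE=0$ imposes at most $2r-1$ linear conditions on $E\in W$, so it has a solution $E\ne0$. Then $P+E$ has rank at most $r$ and the same measurements as $P$.
\end{proof}

\begin{remark}
For $\F=\R$, Theorem \ref{theo-main}(B) would be false if Definition \ref{def-detect} involved only real matrices. Regard $(x,y)\mapsto xy^T$, with $x\in\C^2$ and $y\in\C^3$, as a real bilinear map $\R^4\times\R^6\to\R^{12}$. It gives $12>d=9$ independent measurements on $\R^{4\times6}$, which detect every real matrix of rank one and are not symmetrizable. But $(x,y)$ and $(ix,-iy)$ give different real matrices with the same measurements. We do not know whether real detection is enough for the sufficiency in Theorem \ref{theo-main}(A).
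\end{remark}

\begin{thebibliography}{99}

\bibitem{BGMV} P. Breiding, F. Gesmundo, M. Micha{\l}ek and N. Vannieuwenhoven, Algebraic compressed sensing, {\em Appl. Comput. Harmon. Anal.} 65 (2023), 374--406.

\bibitem{CaCi} A. Calabri and C. Ciliberto, On special projections of varieties: epitome to a theorem of Beniamino Segre, {\em Adv. Geom.} 1 (2001), 97--106.

\bibitem{ChCi} L. Chiantini and C. Ciliberto, Weakly defective varieties, {\em Trans. Amer. Math. Soc.} 354 (2002), 151--178.

\bibitem{Con} R. Connelly, Generic global rigidity, {\em Discrete Comput. Geom.} 33 (2005), 549--563.

\bibitem{Eis} D. Eisenbud, Linear sections of determinantal varieties, {\em Amer. J. Math.} 110 (1988), 541--575.

\bibitem{ENP} Y. C. Eldar, D. Needell and Y. Plan, Uniqueness conditions for low-rank matrix recovery, {\em Appl. Comput. Harmon. Anal.} 33 (2012), 309--314.

\bibitem{FMNW} M. Fickus, D. G. Mixon, A. A. Nelson and Y. Wang, Phase retrieval from very few measurements, {\em Linear Algebra Appl.} 449 (2014), 475--499.

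\bibitem{GGU} F. Gesmundo, A. Grosdos and A. Uschmajew, Identifiability through special linear measurements, arXiv:2505.24328.

\bibitem{GHT} S. J. Gortler, A. D. Healy and D. P. Thurston, Characterizing generic global rigidity, {\em Amer. J. Math.} 132 (2010), 897--939.

\bibitem{HarGal} J. Harris, Galois groups of enumerative problems, {\em Duke Math. J.} 46 (1979), 685--724.

\bibitem{Harris} J. Harris, {\em Algebraic Geometry: A First Course}, Graduate Texts in Mathematics 133, Springer, 1992.

\bibitem{HSZ} Y. Huang, F. Sottile and I. Zelenko, Injectivity of generalized Wronski maps, {\em Canad. Math. Bull.} 60 (2017), 747--761.

\bibitem{Mum} D. Mumford, {\em The Red Book of Varieties and Schemes}, Lecture Notes in Mathematics 1358, Springer, 1999.

\bibitem{PS} G. P. Pirola and E. Schlesinger, Monodromy of projective curves, {\em J. Algebraic Geom.} 14 (2005), 623--642.

\bibitem{RFP} B. Recht, M. Fazel and P. A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, {\em SIAM Rev.} 52 (2010), 471--501.

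\bibitem{RWX} Y. Rong, Y. Wang and Z. Xu, Almost everywhere injectivity conditions for the matrix recovery problem, {\em Appl. Comput. Harmon. Anal.} 50 (2021), 386--400.

\bibitem{Roth} R. M. Roth, Maximum-rank array codes and their application to crisscross error correction, {\em IEEE Trans. Inform. Theory} 37 (1991), 328--336.

\bibitem{SC} A. Singer and M. Cucuringu, Uniqueness of low-rank matrix completion by rigidity theory, {\em SIAM J. Matrix Anal. Appl.} 31 (2010), 1621--1641.

\bibitem{Xu} Z. Xu, The minimum number of measurements for almost-everywhere complex phase retrieval, arXiv:2608.15003.

\end{thebibliography}
\end{document}
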